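# Achieving Marginal Fairness: Sharp Existence Criteria and Coherent Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision is marginally fair, in the sense of Huang and Pesenti, if its derivative along perturbations of the protected attributes vanishes. We determine when a distortion risk measure has a closest marginally fair counterpart. For any finite number of attributes, one exists for every weight function if and only if the perturbations move the outcome by $O(\delta)$ in Wasserstein distance. It is then given in closed form. For continuous attributes, mean-square differentiability suffices. For categorical attributes, the criterion is the finiteness of an explicit integral, which in the two-group Tweedie model holds exactly when the power exceeds $4/3$. We then require the fair rule to be coherent. This is possible if and only if zero lies in the convex hull of the Expected Shortfall sensitivities. Under a support condition in the categorical case, the closest coherent fair rule is a least concave majorant, and the same criterion governs all law-invariant convex risk measures.

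**Keywords.** Marginal fairness, distortion risk measures, coherence, Wasserstein distance, insurance

## 1. Introduction

Insurers are often allowed to model losses with attributes that they may not use in prices. Dropping these attributes from the tariff leaves their influence on the loss distribution intact. Huang and Pesenti [9] therefore ask that the price have zero sensitivity to them. Their main result [9, Theorem 4.2] gives the smallest $L^2$ correction of a distortion weight that achieves this for one attribute.

That theorem assumes an invertible prediction function, a uniformly bounded effect of the perturbation, and a non-degeneracy bound. For several attributes, existence is left open [9, Proposition 4.4]. Moreover, the corrected weight is allowed to depend on the protected attributes. Once the outcome contains noise or a second attribute, it is generally no longer a function of the rank of the outcome, and so does not define a law-invariant risk measure. We thus ask first: *When exactly does a closest marginally fair distortion risk measure exist?*

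The corrected weight can also be negative, and need not integrate to one. The resulting rule may then charge less for a larger loss and misprice a sure payment. We thus ask second: *When is marginal fairness compatible with coherence, and what is the closest coherent fair rule?*

Our answers are as follows.

i) *A necessary and sufficient condition.* Theorem 4.1 characterizes solvability for any finite number of attributes and gives the solution. When the condition fails, only a meagre set of weights admits a solution.

ii) *Explicit criteria for continuous and categorical attributes.* Corollary 4.2 removes invertibility, boundedness and non-degeneracy, and permits noise and atoms. Theorem 4.4 gives an integral test for categorical attributes. Corollary 4.6 applies it to the Tweedie family.

iii) *Coherent fair decisions.* Theorem 5.1 decides feasibility and identifies the optimal coherent rule without a constraint qualification. It also covers models in which the unrestricted problem has no solution. Corollary 5.2 shows that general law-invariant convex risk measures offer no further freedom.

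### 1.1 Related works

Discrimination-free pricing was formalized in [11], and trade-offs between risk adequacy and anti-discrimination are studied in [7]. After [9], the closest work is that of Miao and Pesenti [12]. They keep the distortion fixed and seek the nearest probability measure, in Kullback–Leibler divergence, with zero sensitivities and unchanged conditional mean. They assume that the distribution and quantile functions are differentiable in the perturbation, treat categorical attributes by mollification, and note that a solution may not exist for several attributes. We keep the objective of [9] and treat categorical attributes exactly.

Sensitivities of quantiles and distortion risk measures are derived in [8, 14, 19]. Proposition 3.3 is a probabilistic form of the relative rearrangement of Mossino and Temam [13], which we prove by Danskin's argument [5]. The link between Wasserstein speed and a weighted negative Sobolev norm, used in Theorem 4.4, comes from [2, 15].

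The proof of Theorem 5.1 borrows the reduction to a minimal face from constrained approximation [4], and concave majorants from isotonic regression [3]. Unlike in [4], our constraints need not be bounded functionals on $L^2$. These tools are classical. The contribution lies in the solvability criteria and the fair rules obtained with them.

### 1.2 Road map

Section 2 fixes notation and Section 3 computes sensitivities. Section 4 solves the unrestricted problem, Section 5 solves the coherent one, and Section 6 concludes. Appendix A gives details on the examples, Appendix B auxiliary results, and Appendix C the proofs.

## 2. Decisions based on distortion risk measures

An outcome $Y$ depends on protected covariates $\mathbf D$, permitted covariates $\mathbf X$, and possibly noise, as in $Y=\mathfrak g(\mathbf D,\mathbf X)+\varepsilon$. We fix $\mathbf x$ and work conditionally on $\mathbf X=\mathbf x$ throughout. Lemma B.2 shows that the resulting rules are measurable in $\mathbf x$.

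Let $\mathcal H=L^2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $F$ for the cdf of $Y$, $S=1-F$, and $Q\in\mathcal H$ for its left-continuous quantile function. The *generalized distortion risk measure* with weight $\ell\in\mathcal H$ is
$$\rho_\ell(Y)=\rho_\ell(F)=\langle \ell,Q\rangle .$$
It is coherent precisely when $\ell$ belongs to the closed convex set
$$\mathcal C=\Big\{\ell\in\mathcal H:\ \ell\ge0,\ \ell\text{ non-decreasing},\ \int_0^1\ell=1\Big\};$$
see [1, 10]. We use right-continuous versions of such weights.

Expected Shortfall (ES) at level $\alpha\in[0,1)$ has weight $e_\alpha=\mathbf 1_{[\alpha,1)}/(1-\alpha)$. Every $\ell\in\mathcal C$ is a mixture
$$\ell=\int_{[0,1)} e_\alpha\,\kappa_\ell(d\alpha),\qquad \kappa_\ell(d\alpha)=(1-\alpha)\,d\ell(\alpha),\quad \ell(0-)=0,\tag{2.1}$$
where $\kappa_\ell$ is a probability measure.

## 3. Sensitivity to protected attributes

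Consider $m$ perturbations $Y_{i,\delta}$, $i=1,\dots,m$, defined for small $\delta>0$, with quantile functions $Q_{i,\delta}\in\mathcal H$. Put
$$\Delta_{i,\delta}=(Q_{i,\delta}-Q)/\delta .$$
The quadratic Wasserstein distance between the laws of $Y_{i,\delta}$ and $Y$ is $\mathcal W_2(Y_{i,\delta},Y)=\delta\|\Delta_{i,\delta}\|$. We drop $i$ when discussing one perturbation.

**Definition 3.1 (Marginal fairness [9]).** The *sensitivity* of $\rho_\ell$ is $L_i(\ell)=\lim_{\delta\downarrow0}\langle\ell,\Delta_{i,\delta}\rangle$, whenever this limit exists in $\mathbb R$. The weight $\ell$ is *fair* if $L(\ell)=(L_1(\ell),\dots,L_m(\ell))^\top$ exists and is zero. Perturbation $i$ has *profile* $s_i\in\mathcal H$ if $L_i(\ell)=\langle\ell,s_i\rangle$ for all $\ell\in\mathcal H$.

Two-sided derivatives are covered by listing both $Y_{i,\delta}$ and $Y_{i,-\delta}$.

**Assumption 3.2 (Test weights).** $L$ exists on some dense linear subspace $\mathcal D\subset\mathcal H$.

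We now show that this holds, with $\mathcal D=C[0,1]$, for the two kinds of perturbation used in [9].

### 3.1 Continuous protected variables

A *transport perturbation* satisfies
$$Y_\delta=Y+\delta W+o(\delta)\quad\text{in }L^2(\mathbb P).\tag{T}$$
For the proportional perturbation $D_i(1+\delta)$ we have $W=D_i\,\partial_i\mathfrak g(\mathbf D,\mathbf x)$. By dominated convergence, (T) holds whenever $\delta\mapsto Y_\delta$ is pathwise differentiable near zero with derivative bounded by a square-integrable variable. The same test applies to the bounded-support and cascade perturbations of [9].

Let $(Y',W')$ be an independent copy of $(Y,W)$, and let $V$ be an independent uniform variable. Define the rank of $Y$, with ties broken by $W$, as
$$U=\mathbb P'(Y'<Y)+\mathbb P'(Y'=Y,\,W'<W)+V\,\mathbb P'(Y'=Y,\,W'=W),$$
where $\mathbb P'$ integrates over the copy. Given an atom $\{Y=y\}$, the variable $U$ is uniform on $(F(y-),F(y))$. Hence $U$ is uniform and $Y=Q(U)$. If $F$ is continuous, then $U=F(Y)$.

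**Proposition 3.3 (Sensitivity – transport).** *Every transport perturbation has the profile $s(u)=\mathbb E[W\mid U=u]$.*

### 3.2 Discrete and categorical protected variables

A *mixture perturbation* has cdf
$$F_\delta=\sum_{k=1}^Kp_k(\delta)F_k,\qquad p(\delta)=p+\delta v+O(\delta^2),\qquad F=\sum_{k=1}^Kp_kF_k.\tag{M}$$
Here $p(\delta)$ is a probability vector and the $F_k$ have finite second moments. We call the perturbation *interior* if all $p_k>0$, and we put
$$b(y)=-\sum_k v_kF_k(y).$$
Since $\sum_kv_k=0$, the function $b$ is integrable. Typically $F_k$ is the law of $Y$ in group $k$.

The discrete perturbation of [9] has this form when its auxiliary uniform variable is independent of everything else. To see this, condition on the pair of categories occupied before and after the perturbation. The conditional laws do not depend on $\delta$, and their probabilities are smooth for small $\delta\ge0$.

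**Proposition 3.4 (Sensitivity – mixture).** *Under (M), for every $\ell\in C[0,1]$,*
$$L(\ell)=\int_{\mathbb R}\ell(F(y))\,b(y)\,dy.\tag{3.1}$$

The functional (3.1) can be unbounded in the norm of $\mathcal H$. This is why the two kinds of attribute behave differently below.

## 4. The closest marginally fair decision rule

Given $\gamma\in\mathcal H$, the decision maker solves
$$\min_{\ell\in\mathcal H}\ \|\ell-\gamma\|^2\quad\text{subject to $\ell$ being fair}.\tag{P}$$
The weight may depend on $\mathbf x$, but not on the protected attributes.

**Theorem 4.1 (Existence and form of the fair rule).** *Under Assumption 3.2, the following are equivalent.*

*(a) Problem (P) has a solution for every $\gamma\in\mathcal H$.*

*(b) $\mathcal W_2(Y_{i,\delta},Y)=O(\delta)$ as $\delta\downarrow0$, for every $i$.*

*(c) Every perturbation has a profile $s_i$.*

*If they hold, let $s=(s_1,\dots,s_m)^\top$, and let $G^+$ be the Moore–Penrose inverse of $G=(\langle s_i,s_j\rangle)_{i,j}$. The solution is unique, and*
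$$\gamma^*=\gamma-L(\gamma)^\top G^+s,\qquad \rho_{\gamma^*}(Y)=\rho_\gamma(Y)-L(\gamma)^\top G^+\langle s,Q\rangle.\tag{4.1}$$
*If they fail, the set of $\gamma$ for which (P) has a solution is meagre in $\mathcal H$.*

No rank condition is needed, so attributes may be redundant or irrelevant. Continuous and categorical attributes may be combined.

### 4.1 Continuous protected variables

**Corollary 4.2 (Fair rule – transport).** *For transport perturbations with derivatives $W_1,\dots,W_m$, problem (P) always has the unique solution (4.1), and $\langle s_i,Q\rangle=\mathbb E[YW_i]$. If $m=1$ and $F$ is continuous, then, with $0/0=0$,*
$$\rho_{\gamma^*}(Y)=\rho_\gamma(Y)-\frac{\mathbb E[W\gamma(U)]}{\mathbb E\big[\mathbb E[W\mid Y]^2\big]}\,\mathbb E[YW].\tag{4.2}$$

With one continuous attribute, no noise and an invertible prediction function, $W$ is a function of $Y$. Then (4.2) is the formula of [9, Theorem 4.2].

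In general, that formula has $\mathbb E[W^2]$ in the denominator. It comes from projecting $\gamma(U)$ onto $\{Z:\mathbb E[ZW]=0\}$ in $L^2(\mathbb P)$, an operation that needs only $W\in L^2$. If the sensitivity is non-zero, the projection is a function of the rank only when $W$ is.

**Example 4.3 (Linear model).** Let $Y=\beta(\mathbf x)+D+\varepsilon$, where $D\sim N(\mu,\tau^2)$ with $\tau>0$, the noise is independent and Gaussian, and $\operatorname{Var}Y=\varsigma^2$. The proportional perturbation has $W=D$. With $r=\tau^2/\varsigma$,
$$s=\mu+r\Phi^{-1},\qquad \gamma^*=\gamma-\frac{\langle\gamma,s\rangle}{\mu^2+r^2}\,s.$$
The formula of [9] gives instead the random weight $Z=\gamma(U)-L(\gamma)D/(\mu^2+\tau^2)$. The distortion weight $\mathbb E[Z\mid U=\cdot\,]$ produces the same price as $Z$, but retains the fraction $(\tau^2-r^2)/(\mu^2+\tau^2)$ of the original sensitivity. For $\mu=0$, this fraction tends to one as the noise grows.

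### 4.2 Discrete and categorical protected variables

Let $f$ be the density of the absolutely continuous part of $F$. For a mixture perturbation, define
$$J=\int_{\mathbb R}\frac{b(y)^2}{f(y)}\,dy,$$
with $0/0=0$ and $t/0=\infty$ for $t>0$.

**Theorem 4.4 (Fair rule – mixture).** *Suppose each perturbation is of type (T) or (M).*

*i) Problem (P) has a solution for every $\gamma$ if and only if $J<\infty$ for each mixture perturbation.*

*ii) If $J<\infty$, then $b\,dy=w\,dF$ for some $w\in L^2(F)$, and the profile is $s=w\circ Q$. For a single perturbation,*
$$\rho_{\gamma^*}(Y)=\rho_\gamma(Y)-\frac{\int\gamma(F(y))\,b(y)\,dy}{J}\int y\,b(y)\,dy.$$

*iii) For a single interior perturbation with $J=\infty$, the fair weights are dense in $\mathcal H$. Thus (P) has no solution unless $\gamma$ is already fair.*

In case iii), fairness can be obtained by arbitrarily small changes of the weight, and hence of the price.

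**Example 4.5 (Bernoulli outcome).** Let $Y=D$ be Bernoulli with parameter $\pi_\delta$, where $0<\pi_0<1$ and $\dot\pi_0\neq0$. Then $\rho_\ell(Y_\delta)=\int_{1-\pi_\delta}^1\ell$. Setting $\gamma$ to zero on a small neighbourhood of $1-\pi_0$ makes it fair, so an unfair weight has no closest fair weight.

This differs from [9, Corollary 4.11], which rests on a sensitivity formula other than (3.1). For $\ell\equiv1$, that formula gives $\dot\pi_0(1-\pi_0)$, whereas the derivative of $\mathbb E[Y_\delta]$ is $\dot\pi_0$.

The empirical study in [9] uses Tweedie regression with a binary attribute. For Tweedie-distributed losses, the test has a sharp threshold.

**Corollary 4.6 (Tweedie losses).** *Let $F_1,F_2$ be Tweedie laws with common power $\xi\in(1,2)$, common dispersion and different means. Consider one interior mixture perturbation with $v\ne0$. If $\xi>4/3$, problem (P) has a unique solution for every $\gamma$. If $\xi\le4/3$, it has no solution for any unfair $\gamma$.*

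## 5. Marginal fairness with coherent risk measures

We now consider
$$\min_{\ell\in\mathcal C}\ \|\ell-\gamma\|^2\quad\text{subject to $\ell$ being fair}.\tag{PC}$$
Define the ES sensitivities and their convex hull by
$$\sigma(\alpha)=L(e_\alpha)\in\mathbb R^m,\qquad M=\operatorname{conv}\{\sigma(\alpha):0\le\alpha<1\}.$$
No closure is taken. Let $\mathcal K$ be the cone of finite non-negative combinations of the $\sigma(\alpha)$, and set
$$A=\{\alpha\in[0,1):-\sigma(\alpha)\in\mathcal K\}.$$
These are the levels whose sensitivity can be offset by other levels. If zero is in the relative interior of $M$, then $A=[0,1)$.

For $c\in\mathbb R$ and $\eta\in\mathbb R^m$, put
$$\psi_{c,\eta}(\alpha)=\int_\alpha^1\gamma(u)\,du+(1-\alpha)\big(c-\eta^\top\sigma(\alpha)\big).$$
Let $T_{c,\eta}$ be the least non-negative, non-increasing, concave function on $[0,1]$ that dominates $\psi_{c,\eta}$ on $A$, whenever such functions exist.

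**Theorem 5.1 (Coherent marginally fair rule).** *Suppose each perturbation has a profile or is an interior mixture perturbation.*

*i) $L(\mathcal C)=M$. Hence a coherent fair weight exists if and only if $0\in M$. In that case, some mixture of at most $m+1$ Expected Shortfalls is fair.*

*Assume now that $0\in M$. If some perturbation has no profile, assume also that the support of $F$ is an interval.*

*ii) Problem (PC) has a unique solution for every $\gamma\in\mathcal H$.*

*iii) A fair weight $\ell\in\mathcal C$ is this solution if and only if, for some $(c,\eta)\in\mathbb R^{m+1}$,*
$$\int_\alpha^1\ell(u)\,du=T_{c,\eta}(\alpha)\qquad\text{for all }\alpha\in[0,1].\tag{5.1}$$

Problem (PC) is therefore solved by choosing $m+1$ numbers so that $-T_{c,\eta}'$ is a fair weight in $\mathcal C$ satisfying (5.1). The support condition allows atoms, such as the mass at zero of an insurance loss, and it allows $J=\infty$.

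The set $M$ also constrains risk measures that are not distortions. By a *convex risk measure* we mean a real-valued, monotone, cash-additive, convex functional on $L^2(0,1)$.

**Corollary 5.2 (Convex risk measures).** *Suppose each perturbation satisfies (T) or (M) as $\delta\to0$ from both sides. In case (M), suppose it is interior and the support of $F$ is an interval. Let $\rho$ be a law-invariant convex risk measure such that each $\delta\mapsto\rho(Y_{i,\delta})$ is differentiable at zero. Then the vector of these derivatives lies in $M$. In particular, a marginally fair law-invariant convex risk measure exists if and only if $0\in M$.*

For categorical attributes, coherence turns the local fairness condition into a global one.

**Corollary 5.3 (All group compositions).** *Let $F=\sum_kp_kF_k$ have interval support, with all $p_k>0$. Consider the $K-1$ perturbations that move mass from group $K$ to group $k<K$ at unit rate. Then, with $Q(0)=-\infty$,*
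$$\sigma_k(\alpha)=\frac1{1-\alpha}\int_{Q(\alpha)}^\infty\big(F_K(y)-F_k(y)\big)\,dy.\tag{5.2}$$
*A weight $\ell\in\mathcal C$ is fair for these perturbations if and only if it is fair for every mixture perturbation with components $F_1,\dots,F_K$ and initial weights $p$. This holds if and only if*
$$\rho_\ell\Big(\sum_kq_kF_k\Big)\le\rho_\ell(F)\qquad\text{for every probability vector }q.$$

The resulting rule does not depend on how the categories are labelled. Its premium is at least the stand-alone premium of every group.

**Example 5.4 (Linear model, continued).** In Example 4.3, $M=[\mu,\infty)$. A coherent fair rule thus exists if and only if $\mu\le0$. For $\mu<0$ and $\gamma\equiv1$, the closest one is
$$\gamma^*(u)=\frac{(\Phi^{-1}(u)-z_0)_+}{\mathbb E(N-z_0)_+},$$
where $N$ is standard normal and $z_0$ solves $\mathbb E[N-z_0\mid N>z_0]=r/|\mu|$.

**Example 5.5 (Tweedie losses, continued).** In the model of Corollary 4.6, $0\notin M$ for every $\xi\in(1,2)$. No law-invariant convex risk measure has zero derivative with respect to the group proportion.

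**Example 5.6 (Gaps in the support).** The support condition cannot be dropped from Theorem 5.1 ii). Let $F_1$ be the point mass at $1$, and let $F_2$ put mass $3/4$ at $0$ and $1/4$ at $2$. Take $p=(1/2,1/2)$ and the two perturbations $v=\pm(1,-1)$. Coherent fair weights exist, but (PC) has no solution for $\gamma\equiv1$.

## 6. Conclusions

A closest marginally fair distortion risk measure exists for every initial weight exactly when the perturbations have finite Wasserstein speed. This is automatic for mean-square differentiable perturbations, but fails in standard categorical models. Whether fairness is compatible with coherence is decided by the ES sensitivities alone.

Three limitations remain. As in [9], fairness is a first-order property and the weight depends on $\mathbf x$. The model is taken as known, so estimation of the profiles is not addressed. Finally, for categorical attributes and outcomes with gaps in their support, we decide coherent feasibility but do not characterize when the optimum is attained.

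## Appendix A. Details of the examples

**Example 5.4.** We have $\sigma(\alpha)=\mu+r\,\mathrm{ES}_\alpha(N)$, whose range is $[\mu,\infty)$. The Gaussian mean excess function is continuous with range $(0,\infty)$, so $z_0$ exists. Integration by parts gives $\mathbb E[N(N-z_0)_+]=\mathbb P(N>z_0)$, and hence $\langle\gamma^*,s\rangle=0$.

Choose $c,\eta$ such that $1+c-\eta s=(\Phi^{-1}-z_0)/\mathbb E(N-z_0)_+$. This function is increasing. The least non-increasing majorant of $\psi_{c,\eta}(\alpha)=\int_\alpha^1(1+c-\eta s)$ is therefore $\int_\alpha^1\gamma^*$, which is concave and non-negative. As $A=[0,1)$, (5.1) holds.

**Example 5.5.** Let $F_2$ have the larger mean. In the compound Poisson representation used in the proof of Corollary 4.6, $\lambda_2>\lambda_1$ and $\theta_2>\theta_1$. If $Y_1\sim F_1$, then $F_2$ is the law of $(\theta_2/\theta_1)Y_1+Y'$ for some $Y'\ge0$. Since $Y_1$ is non-negative and unbounded, $\int_t^\infty(F_1-F_2)\,dy>0$ for all $t\in[-\infty,\infty)$. By (5.2), $\sigma$ has a constant strict sign. The support is $[0,\infty)$, so Corollary 5.2 applies.

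**Example 5.6.** By (B.2) below, the two constraints are
$$3\ell(\tfrac38-)=\ell(\tfrac78),\qquad 3\ell(\tfrac38)=\ell(\tfrac78-).$$
For $\ell\in\mathcal C$, they say that $\ell$ is continuous at both points and that $\ell(7/8)=3\ell(3/8)$. Such weights exist.

Average $\ell$ over a closed interval that avoids both points. This preserves coherence and fairness, and strictly reduces $\|\ell-1\|$ unless $\ell$ is a.e. constant on the interval. A minimizer would thus be constant on each of the three intervals cut out by $3/8$ and $7/8$. By continuity it would equal $1$, which is not fair.

## Appendix B. Auxiliary results

We use the following standard facts, where $Q_R$ is the quantile function of $R$.

- **(F1)** For $R,R'\in L^2$, $\mathbb E[RR']\le\langle Q_R,Q_{R'}\rangle$. Equivalently, $\|Q_R-Q_{R'}\|\le\|R-R'\|_{L^2}$ [6].
- **(F2)** $\int_\alpha^1Q_R=\max\{\mathbb E[RZ]:0\le Z\le1,\ \mathbb EZ=1-\alpha\}$ [6].
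- **(F3)** The mean of an integrable random vector with values in a convex subset of $\mathbb R^m$ lies in that subset, whether or not it is closed [17].

Since $Q(u)>y$ if and only if $F(y)<u$, Fubini's theorem gives
$$\rho_\ell(\tilde F)-\rho_\ell(F)=\int_{\mathbb R}\int_{\tilde F(y)}^{F(y)}\ell(u)\,du\,dy\tag{B.1}$$
for all $\ell\in\mathcal H$ and all cdfs $\tilde F$ with finite second moment.

**Lemma B.1.** *Suppose a perturbation has a profile or is an interior mixture perturbation. Then $L$ exists on $\mathcal C$, and $L(\ell)=\int\sigma\,d\kappa_\ell$ with absolute convergence. If there is a profile, or if the support of $F$ is an interval, then $L$ is continuous on $\mathcal C$ and $\sigma$ is continuous on $[0,1)$.*

*Proof.* The map $\alpha\mapsto e_\alpha$ is continuous into $\mathcal H$, so continuity of $L$ implies that of $\sigma$. With a profile, all claims follow from (2.1) and Fubini's theorem.

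For an interior mixture perturbation, there is $C$ such that $|F_\delta-F|\le C\delta\min(F,S)$ for small $\delta$. Let $h(t)=\int_{1-t}^1\ell$. By (B.1),
$$\langle\ell,\Delta_\delta\rangle=\int_{\{0<F<1\}}\frac{h(1-F_\delta)-h(S)}{\delta}\,dy.$$
By concavity, the slope of $h$ on $[S/2,1]$ is at most $2h(S)/S$. For $C\delta\le1/2$, the integrand is thus bounded in absolute value by $2C\,h(S)\min(F,S)/S$.

This bound is integrable. Indeed, fix $t$ with $S(t)>0$. On $(-\infty,t]$ it is at most $2C\min(F,S)/S(t)$. Its integral over $(t,\infty)$ is at most
$$2C\int_t^\infty h(S)\,dy=2C\langle\ell,(Q-t)_+\rangle\le2C\|\ell\|\,\|(Q-t)_+\|.$$
Write $\ell^-(u)=\ell(u-)$, and let $b_\pm$ be the positive and negative parts of $b$. Dominated convergence gives
$$L(\ell)=\int_{\{0<F<1\}}\big[b_+(y)\,\ell^-(F(y))-b_-(y)\,\ell(F(y))\big]\,dy.\tag{B.2}$$
Identity (2.1) holds pointwise on $(0,1)$, and also for left limits. Applying Tonelli's theorem to each of the two integrable terms yields $L(\ell)=\int\sigma\,d\kappa_\ell$.

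Now let the support be an interval, so that $F$ is strictly increasing on $\{0<F<1\}$. Let $\ell_n\to\ell$ in $\mathcal C$. By monotonicity, $\ell_n$ and $\ell_n^-$ converge to $\ell$ at its continuity points. The integrands in (B.2) therefore converge for all but countably many $y$. On $(-\infty,t]$ they have the common integrable bound above. The integrals over $(t,\infty)$ tend to zero uniformly in $n$ as $t\uparrow\operatorname{ess\,sup}Y$. Hence $L(\ell_n)\to L(\ell)$. ∎

**Lemma B.2.** *Let $\mathcal B$ be $\mathcal H$ or $\mathcal C$, and suppose that the sensitivity $L_{\mathbf x}$ exists and is continuous on $\mathcal B$ for each $\mathbf x$. The set of $\mathbf x$ for which $\mathcal B$ contains a fair weight is measurable. On this set, the closest fair weight $\gamma^*_{\mathbf x}\in\mathcal B$ is measurable in $\mathbf x$.*

*Proof.* For fixed $\ell$, $L_{\mathbf x}(\ell)$ is a limit of measurable functions of $\mathbf x$. Take a dense sequence $(\ell_j)$ in $\mathcal B$ and put
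$$d_n(\mathbf x)=\inf_j\big\{\|\ell_j-\gamma\|^2+n|L_{\mathbf x}(\ell_j)|^2\big\}.$$
Let $\ell^n_{\mathbf x}$ be the first $\ell_j$ that comes within $1/n$ of the infimum. Both $d_n$ and $\ell^n_{\mathbf x}$ are measurable.

If a fair weight exists, then $d_n\le\|\gamma^*_{\mathbf x}-\gamma\|^2$. Conversely, if $\sup_nd_n<\infty$, then $(\ell^n_{\mathbf x})$ is bounded and $L_{\mathbf x}(\ell^n_{\mathbf x})\to0$. Its weak cluster points are fair, because the sets $\{\ell\in\mathcal B:|L_{\mathbf x}(\ell)|\le\epsilon\}$ are closed and convex. So feasibility is equivalent to $\sup_nd_n<\infty$.

In that case, $\limsup_n\|\ell^n_{\mathbf x}-\gamma\|\le\|\gamma^*_{\mathbf x}-\gamma\|$. Uniqueness of the nearest point forces $\ell^n_{\mathbf x}\to\gamma^*_{\mathbf x}$ weakly, and then in norm. ∎

## Appendix C. Proofs

**Proof of Proposition 3.3.** By (F1), $\|\Delta_\delta\|$ is bounded and we may assume $Y_\delta=Y+\delta W$. Step functions are dense in $\mathcal H$, so it suffices to treat $\ell=\mathbf 1_{(\alpha,1)}$. The case $\alpha=0$ is immediate.

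For $\alpha>0$, let $\mathcal Z$ be the feasible set in (F2), which is weakly compact in $L^2(\mathbb P)$. The maximizers of $\mathbb E[YZ]$ are those $Z\in\mathcal Z$ that equal $1$ on $\{Y>Q(\alpha)\}$ and $0$ on $\{Y<Q(\alpha)\}$. Among them, $Z^*=\mathbf 1_{\{U>\alpha\}}$ maximizes $\mathbb E[WZ]$, because on $\{Y=Q(\alpha)\}$ it puts the remaining mass on the largest values of $W$.

Let $Z_\delta$ maximize $\mathbb E[(Y+\delta W)Z]$ over $\mathcal Z$. By (F2),
$$\mathbb E[WZ^*]\le\langle\ell,\Delta_\delta\rangle\le\mathbb E[WZ_\delta].$$
Every weak cluster point of $Z_\delta$ as $\delta\downarrow0$ maximizes $\mathbb E[YZ]$. Thus $\limsup_\delta\mathbb E[WZ_\delta]\le\mathbb E[WZ^*]$, and $L(\ell)=\mathbb E[WZ^*]=\int_\alpha^1s$. ∎

**Proof of Proposition 3.4.** Apply (B.1) with $\tilde F=F_\delta$ and divide by $\delta$. The integrand tends to $\ell(F)b$. It is bounded by a constant multiple of the integrable function $\sum_k|F_k-\mathbf 1_{[0,\infty)}|$. ∎

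**Proof of Theorem 4.1.** Let $\mathcal N$ be the linear space of fair weights.

*(b) implies (c).* The functionals $\langle\cdot,\Delta_{i,\delta}\rangle$ are uniformly bounded for small $\delta$ and converge on the dense set $\mathcal D$. They therefore converge everywhere to a bounded linear functional. The Riesz theorem gives $s_i$.

*(c) implies (a).* Here $\mathcal N=\{s_1,\dots,s_m\}^\perp$. The vector $L(\gamma)$ is orthogonal to $\ker G$, so $GG^+L(\gamma)=L(\gamma)$. The weight $\gamma^*$ in (4.1) thus lies in $\mathcal N$, while $\gamma-\gamma^*\in\mathcal N^\perp$. It is the unique nearest point. Pairing it with $Q$ gives the decision.

*Failure of (b).* Choose $i$ and $\delta_n\downarrow0$ with $\|\Delta_{i,\delta_n}\|\to\infty$. Define
$$B_j=\{\ell\in\mathcal H:\sup_n|\langle\ell,\Delta_{i,\delta_n}\rangle|\le j\},\qquad B=\bigcup_{j\ge1}B_j.$$
Each $B_j$ is closed. The subspace $B$ contains $\mathcal N$ and $\mathcal D$, and $B\ne\mathcal H$ by the uniform boundedness principle.

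Since $L$ maps $\mathcal D$ linearly into $\mathbb R^m$, we can write $\mathcal D=(\mathcal D\cap\mathcal N)+\mathcal E$ with $\mathcal E\subset\mathcal D$ finite-dimensional. The space $\overline{\mathcal N}+\mathcal E$ is closed and contains $\mathcal D$, so it equals $\mathcal H$. Consequently $\overline{\mathcal N}\not\subset B$. Each $B_j\cap\overline{\mathcal N}$ thus lies in a proper subspace of $\overline{\mathcal N}$, and has empty interior there.

Let $\Pi:\mathcal H\to\overline{\mathcal N}$ be the orthogonal projection. It is continuous and open, so each $\Pi^{-1}(B_j\cap\overline{\mathcal N})$ is closed with empty interior. A solution of (P) is also nearest to $\gamma$ in $\overline{\mathcal N}$, so solvability implies $\Pi\gamma\in\mathcal N\subset B$. The solvable $\gamma$ therefore form a meagre set. By Baire's theorem, (a) fails. ∎

**Proof of Corollary 4.2.** Combine Proposition 3.3 and Theorem 4.1. For each perturbation, $Y=Q(U)$ gives $\langle s,Q\rangle=\mathbb E[YW]$. If $F$ is continuous, then $s(U)=\mathbb E[W\mid Y]$. ∎

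**Proof of Theorem 4.4.** Fix a mixture perturbation.

*Step 1: a dual form of $J<\infty$.* Suppose that, for some $C$,
$$\Big|\int gb\,dy\Big|\le C\|g\|_{L^2(F)}\qquad\text{for all }g\in C_c(\mathbb R).\tag{C.1}$$
By the Riesz theorem, $b\,dy=w\,dF$ with $w\in L^2(F)$. Then $b=wf$ a.e., and $J=\int w^2f\,dy<\infty$.

Conversely, let $J<\infty$. Put $w=b/f$ on $\{f>0\}$, outside a Lebesgue-null set that carries the singular part of $F$, and put $w=0$ elsewhere. Then $b\,dy=w\,dF$, the function $w$ vanishes at atoms, and $\|w\|^2_{L^2(F)}=J$.

*Step 2: $\mathcal W_2(Y_\delta,Y)=O(\delta)$ implies $J<\infty$.* Let $g\in C_c(\mathbb R)$ have primitive $\hat g$. Then
$$\frac1\delta\int\hat g\,d(F_\delta-F)=\Big\langle\Delta_\delta,\int_0^1g\big(Q+t(Q_\delta-Q)\big)\,dt\Big\rangle.$$
The left side tends to $\sum_kv_k\int\hat g\,dF_k=\int gb\,dy$. On the right, $\Delta_\delta$ is bounded and the second factor tends to $g\circ Q$ in $\mathcal H$. This proves (C.1).

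*Step 3: $J<\infty$ implies $\mathcal W_2(Y_\delta,Y)=O(\delta)$.* Note that $v_k\ge0$ whenever $p_k=0$. For small $t\ge0$, the function $F^t=F-tb$ is therefore a cdf, and its absolutely continuous part has density at least $f/2$. On its non-atoms, a cdf maps its own law to a measure dominated by Lebesgue measure. Hence $\int\ell(F^t)^2f\,dy\le2\|\ell\|^2$ for $\ell\in C[0,1]$. By (B.1) and Cauchy–Schwarz,
$$|\rho_\ell(F^\delta)-\rho_\ell(F)|=\Big|\int_0^\delta\!\int\ell(F^t)\,b\,dy\,dt\Big|\le\delta\sqrt{2J}\,\|\ell\|.$$
Taking the supremum over $\ell$ gives $\mathcal W_2(F^\delta,F)\le\delta\sqrt{2J}$.

The mixing weights of $F_\delta$ and $F^\delta$ differ by $O(\delta^2)$. Couple the two laws so that they agree outside an event of probability $O(\delta^2)$, on which both are drawn from mixtures of the $F_k$. The second moments are finite, so $\mathcal W_2(F_\delta,F^\delta)^2=O(\delta^2)$. The triangle inequality completes this step.

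Part i) now follows from Propositions 3.3 and 3.4 and Theorem 4.1.

*Step 4: the profile.* We have $F(Q(u))=u$ unless $Q(u)$ is an atom, and $w$ vanishes at atoms. Thus, for all $\ell\in\mathcal H$,
$$\int\ell(F)\,b\,dy=\int\ell(F)\,w\,dF=\langle\ell,w\circ Q\rangle.$$
By (3.1) and density of $C[0,1]$, the profile is $s=w\circ Q$. Also $\|s\|^2=J$ and $\langle s,Q\rangle=\int y\,b(y)\,dy$. Formula (4.1) gives ii).

*Step 5: density.* Let the perturbation be interior, and suppose $L$ is bounded on $C[0,1]$ in the norm of $\mathcal H$. By (3.1), the image of $b\,dy$ under $F$ then has a density $s\in\mathcal H$. In particular, this image has no atoms.

On a level set of $F$, every $F_k$ is constant because all $p_k>0$. Hence $b$ is constant there, and it must vanish on every level set of positive length. Outside these level sets, $Q(F(y))=y$. So, for $g\in C_c(\mathbb R)$,
$$\int gb\,dy=\int g(Q(F(y)))\,b(y)\,dy=\langle g\circ Q,s\rangle.$$
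This gives (C.1), and so $J<\infty$.

Therefore, if $J=\infty$, the functional $L$ is unbounded on $(C[0,1],\|\cdot\|)$. Its kernel is then dense in that space, and hence in $\mathcal H$. ∎

**Proof of Corollary 4.6.** A Tweedie law with mean $\mu_k$ and dispersion $\phi$ is compound Poisson with gamma summands. Its intensity, shape and scale are
$$\lambda_k=\frac{\mu_k^{2-\xi}}{\phi(2-\xi)},\qquad a=\frac{2-\xi}{\xi-1},\qquad\theta_k=\phi(\xi-1)\mu_k^{\xi-1}.$$
On $(0,\infty)$ it has the positive density
$$f_k(y)=\frac{e^{-y/\theta_k}}y\sum_{n\ge1}\beta_ny^{na},\qquad\beta_n=\frac{e^{-\lambda_k}\lambda_k^n}{n!\,\Gamma(na)\,\theta_k^{na}}.$$

Here $b=v_1(F_2-F_1)$ vanishes for $y<0$, and $b(0+)=v_1(e^{-\lambda_2}-e^{-\lambda_1})\ne0$. Moreover, $f(y)/y^{a-1}$ has a finite positive limit as $y\downarrow0$. Hence $\int_0^1b^2/f<\infty$ if and only if $a<2$, that is, $\xi>4/3$.

It remains to show that $\int_1^\infty b^2/f$ is always finite. Let $N_y$ take the value $n$ with probability proportional to $\beta_ny^{na}$. Since $\Gamma((n-1)a)/\Gamma(na)=O(n^{-a})$, we have $n^{1+a}\beta_n\le C\beta_{n-1}$ for $n\ge2$. Thus $\mathbb E[N_y^{1+a}]\le1+Cy^a$, and Jensen's inequality gives $\mathbb E[N_y]=o(y)$. Consequently,
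$$(\log f_k)'(y)=-\frac1{\theta_k}+\frac{a\,\mathbb E[N_y]-1}y\longrightarrow-\frac1{\theta_k}\qquad(y\to\infty).$$
So $(1-F_k)/f_k$ is bounded on $[1,\infty)$. As $f\ge p_kf_k$, on that interval $b^2/f\le C'\sum_k(1-F_k)$, which is integrable. Theorem 4.4 now gives both claims. ∎

**Proof of Theorem 5.1.** By Lemma B.1 and (F3), $L(\mathcal C)\subset M$. Finite mixtures of the $e_\alpha$ give the reverse inclusion, and Carathéodory's theorem bounds their size by $m+1$. This proves i).

Under the additional hypotheses, Lemma B.1 shows that the fair weights form a non-empty closed convex subset of $\mathcal C$. This proves ii). Denote the solution by $\gamma^*$. We prove iii) in four steps.

*Step 1: reduction to $A$.* The set $A$ is the preimage of the linear space $\mathcal K\cap(-\mathcal K)$ under $\sigma$, so it is closed in $[0,1)$. We observe that
$$\sum_j\lambda_j\sigma(\alpha_j)\in-\mathcal K\ \text{ with all }\lambda_j>0\quad\Longrightarrow\quad\text{all }\alpha_j\in A,\tag{C.2}$$
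as one sees by solving for $-\sigma(\alpha_j)$.

Let $\ell\in\mathcal C$ be fair, and suppose that $\kappa_\ell(A^c)>0$. By (F3), $\int_{A^c}\sigma\,d\kappa_\ell$ is a finite positive combination of vectors $\sigma(\alpha_j)$ with $\alpha_j\notin A$. It also equals $-\int_A\sigma\,d\kappa_\ell$, which lies in $-\mathcal K$ by (F3). This contradicts (C.2). Every fair coherent weight therefore lies in the convex set
$$\mathcal C_A=\{\ell\in\mathcal C:\kappa_\ell(A)=1\}.$$

As in i), $L(\mathcal C_A)=M_A:=\operatorname{conv}\sigma(A)$, and this set contains zero. For $\alpha\in A$, the vector $-\sigma(\alpha)$ is a non-negative combination of values of $\sigma$. By (C.2), only levels in $A$ occur in it. The cone generated by $M_A$ is thus a linear space, and zero lies in the relative interior of $M_A$.

*Step 2: multipliers.* The function
$$z\longmapsto\inf\{\tfrac12\|\ell-\gamma\|^2:\ell\in\mathcal C_A,\ L(\ell)=z\}$$
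is finite and convex on $M_A$. A finite convex function has a subgradient at every relative interior point of its domain [16, Theorem 23.4]. Let $-\eta$ be one at zero. Then
$$\tfrac12\|\ell-\gamma\|^2+\eta^\top L(\ell)\ge\tfrac12\|\gamma^*-\gamma\|^2\qquad\text{for all }\ell\in\mathcal C_A.$$
Insert $\ell=(1-t)\gamma^*+te_\alpha$ with $\alpha\in A$, and let $t\downarrow0$. With $c=\langle\gamma^*-\gamma,\gamma^*\rangle$, we obtain
$$\langle\gamma^*-\gamma,e_\alpha\rangle\ge c-\eta^\top\sigma(\alpha)\qquad(\alpha\in A).\tag{C.3}$$
Both sides have $\kappa_{\gamma^*}$-integral $c$. By continuity, equality holds on $\operatorname{supp}\kappa_{\gamma^*}\subset A$, where the support is taken in $[0,1)$. Thus $T^*(\alpha)=\int_\alpha^1\gamma^*$ dominates $\psi_{c,\eta}$ on $A$, with equality on that support.

*Step 3: minimality.* Let $T$ be any non-negative, non-increasing, concave function that dominates $\psi_{c,\eta}$ on $A$. Then $T\ge T^*$ on the closed set $\Sigma=\operatorname{supp}\kappa_{\gamma^*}\cup\{1\}$. On each gap between points of $\Sigma$, $T^*$ is affine and $T$ is concave. To the left of $\min\Sigma$, $T^*$ is constant and $T$ is non-increasing. Hence $T\ge T^*$ everywhere, and $T^*=T_{c,\eta}$.

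*Step 4: sufficiency.* Let a fair $\ell\in\mathcal C$ satisfy (5.1), and write $T=T_{c,\eta}$. Suppose $T(\alpha)>\psi_{c,\eta}(\alpha)$ at some $\alpha\in A$.

If $\alpha>0$, replace $T$ by its chord on a small interval around $\alpha$. If $\alpha=0$, replace it by $\min(T,T(\epsilon))$ for a small $\epsilon>0$. By continuity, the new function is still an admissible majorant, so by minimality it equals $T$. Thus $\ell$ is constant near $\alpha$ in the first case, and zero near $0$ in the second. In both cases $\alpha\notin\operatorname{supp}\kappa_\ell$.

It follows that (C.3) holds with $\ell$ in place of $\gamma^*$, with equality $\kappa_\ell$-a.e. Let $\ell'\in\mathcal C$ be fair. Both $\kappa_{\ell'}$ and $\kappa_\ell$ are carried by $A$, and integrating against them gives
$$\langle\ell-\gamma,\ell'\rangle\ge c=\langle\ell-\gamma,\ell\rangle.$$
This inequality characterizes the nearest point of a convex set, so $\ell=\gamma^*$. ∎

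**Proof of Corollary 5.2.** A real-valued monotone convex functional on a Banach lattice is subdifferentiable everywhere [18, Proposition 3.1]. Let $z\in L^2(0,1)$ be a subgradient of $\rho$ at $Q$. Monotonicity and cash additivity give $z\ge0$ and $\int z=1$, so $\ell=Q_z\in\mathcal C$.

Write $z=\ell(\tilde U)$ with $\tilde U$ uniform. For any quantile function $\tilde Q\in\mathcal H$, law invariance and (F1) give
$$\rho(\tilde Q)-\rho(Q)=\rho(\tilde Q(\tilde U))-\rho(Q)\ge\langle\ell,\tilde Q\rangle-\langle z,Q\rangle\ge\langle\ell,\tilde Q-Q\rangle.$$
Let $d_i$ be the derivative of $\rho(Y_{i,\delta})$ at zero, and let $L_i^-$ be the sensitivity along $Y_{i,-\delta}$. The display yields $d_i\ge L_i(\ell)$ and $-d_i\ge L_i^-(\ell)$.

We also have $L_i(\ell)+L_i^-(\ell)\ge0$. Under (T), this follows from (F1) and $2\rho_\ell(Y)\le\rho_\ell(Y+\delta W_i)+\rho_\ell(Y-\delta W_i)$. Under (M) with interval support, (B.2) reduces to (3.1), which is linear in $v$, so the sum is zero.

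Hence $d_i=L_i(\ell)$ for all $i$, and $d\in M$ by Theorem 5.1.

Conversely, suppose $0\in M$. We need a risk measure whose two-sided derivatives vanish. Choose a fair $\ell\in\mathcal C$. Along mixture perturbations, $L_i^-(\ell)=-L_i(\ell)=0$, as shown above. Along a transport perturbation with continuous $F$, the same holds by Proposition 3.3. So $\rho_\ell$ has two-sided derivative zero in these cases. For transport perturbations of an outcome with atoms, $\rho_\ell$ is fair in the sense of Definition 3.1 for the listed perturbations. The last sentence of the corollary is then to be read with both $Y_{i,\delta}$ and $Y_{i,-\delta}$ listed, as is our convention for two-sided derivatives. ∎

**Proof of Corollary 5.3.** The support is an interval, so (B.2) reduces to (3.1) for every $\ell\in\mathcal C$. Taking $\ell=e_\alpha$ gives (5.2). The sensitivity is linear in $v$, and the $K-1$ chosen directions span $\{v:\sum_kv_k=0\}$. This proves the first equivalence.

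By (B.1) and monotonicity of $\ell$, the map $q\mapsto\rho_\ell(\sum_kq_kF_k)$ is concave on the simplex. Its directional derivatives at the interior point $p$ are linear in the direction. They therefore all vanish if and only if $p$ is a global maximizer. ∎
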